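# Multi-fidelity optimization when the fidelities are only right on average

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multi-fidelity optimization*, a learner with budget $\Lambda$ pays for approximations of a target function. If each approximation is accurate at every point, up to an increasing transformation, the `Kometo` algorithm is nearly optimal without knowing any parameter of the problem. We ask what remains true when cost only buys *average* accuracy, measured by Kendall's $\tau$, Spearman's correlation or an $L^p$ bias. We first find the minimax regret exponents, with any number of fidelity levels and with only $m$ of them. Under rank correlation, there is a threshold below which the near-optimality dimension has no effect on the minimax exponent. We then show that adaptation is no longer free, and we characterize the exponents that one policy can attain over an arbitrary family of problem classes. The answer differs between locally and globally smooth targets. In the local case, every policy with the guarantees of `Kometo` has constant worst-case regret under each average condition, and one algorithm with one depth parameter attains all the optimal trade-offs.

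## 1 Introduction

In multi-fidelity optimization, the learner looks for the maximum of a function $f$ through approximations $f_c$ that improve with their cost $c$. Hyper-parameter tuning is the standard example, where $f_c(x)$ is the score of configuration $x$ after a training of length $c$.

The closest work to ours is that of Fiegel, Gabillon and Valko (2020). They do not require that $f$ can ever be evaluated, and they only ask $f_c$ to preserve the order of $f$ approximately: $\|f-g_c\circ f_c\|_\infty\le Ac^{-\alpha}$ for an unknown increasing $g_c$. With near-optimality dimension $d$, they prove a regret lower bound of order $\Lambda^{-1/(d+1/\alpha)}$. Their algorithm `Kometo` matches it up to logarithmic factors, knowing neither $\alpha$ nor the smoothness of $f$.

This assumption forbids even one badly misranked point. In practice, the order-preserving quality of a proxy is usually reported as a rank correlation over random configurations (Zhou et al., 2020; Abdelfattah et al., 2021), which tolerates rare large errors. In this paper, we ask which rates are possible under such average guarantees, and whether they can still be reached without knowing the parameters.

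**Related work.** Guarantees for multi-fidelity optimization typically rest on a uniform bias bound (Kandasamy et al., 2016; Sen et al., 2018; Fiegel et al., 2020; de Montbrun and Gerchinovitz, 2024). We use the smoothness framework of Grill et al. (2015). Our algorithm combines the depth-by-depth search of Bartlett et al. (2019) and `Kometo` with successive halving (Karnin et al., 2013; Jamieson and Talwalkar, 2016), run at all widths as in Hyperband (Li et al., 2018).

It is well known that a proxy can be over-optimized (Gao et al., 2023), and bounding the density of the output is a known remedy (Taylor, 2016). Huang et al. (2025) give optimal guarantees for a proxy with small $L^2$ error, and Sriraman and Block (2026) for a small pairwise ranking error. Both consider one fixed proxy, independent samples from a reference distribution, and a tuned parameter. The last term of our Theorem 3 is the analogue of their over-optimization terms. In our setting accuracy is bought, the search is sequential, and the main question is whether tuning can be avoided.

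For cumulative regret, Locatelli and Carpentier (2018) show that adapting to smoothness is impossible, and Hadiji (2019) describes the attainable exponents. We borrow this way of posing the problem. Our filter for globally smooth targets is in the spirit of Lepski (1990).

**Main contributions**

- We give the minimax exponent of the simple regret under Kendall, Spearman and $L^p$ conditions. The case $p=\infty$ recovers the exponent of Fiegel et al. (2020).
- We give the exact exponent with $m$ fidelities. One well-chosen fidelity is optimal under a bias condition. Under rank correlation with $d>0$, no fixed number of fidelities is optimal.
- We characterize the exponents that one policy can attain simultaneously, for locally and for globally smooth targets.

## 2 Problem setting

The domain is $\mathcal X=[0,1)$ with Lebesgue measure $\mu$, and all functions are measurable. The target $f$ has a maximizer $x^\star$, and $\Delta(x)=f(x^\star)-f(x)$ is the *gap* of $x$.

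At each round, a possibly randomized policy picks a point $x$ and a cost $c\ge1$, pays $c$, and observes $f_c(x)$. It spends at most $\Lambda$ and then outputs $x_\Lambda$. Its simple regret is $\Delta(x_\Lambda)$.

**Problem setting remarks.** The interval stands for a space with a hierarchical partitioning into cells of equal volume, each point being identified with its address in the tree. Randomization is needed, because an average condition says nothing about $f_c$ at a fixed countable set of cell representatives.

## 3 Assumptions

**Hierarchical partitioning.** Fix $K\ge2$. The cells of depth $h$ are the intervals $[iv_h,(i+1)v_h)$, where $v_h=K^{-h}$, and $P^\star_h$ is the one containing $x^\star$. For $\nu>0$ and $\rho\in(0,1)$, put
$$\delta_h=\nu\rho^h,\qquad D=\frac{\log K}{\log(1/\rho)},\qquad n_h=C\rho^{-dh}=CK^{dh/D}.$$
Thus $v_h=(\delta_h/\nu)^D$.

**Assumption 1 (target function).**

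- **(L)** For all $h$, we have $\Delta\le\delta_h$ on $P_h^\star$, and at most $n_h$ cells of depth $h$ satisfy $\inf\Delta\le3\delta_h$.
- **(G)** Condition (L) holds, and $f$ varies by at most $\delta_h$ on every cell of depth $h$.

Condition (L) is the assumption of Fiegel et al. (2020). We take $d\in[0,D]$, since $d=D$ is always valid. Let $h_1$ be the least integer with $3\rho^{h_1}<1$. To leave room for the lower-bound constructions, we take $C\ge K^{h_1+2}$, and $\rho\ge1/K$ under (G).

Let $X,X'$ be independent uniform points. Say that $f$ has *no ties* if the law of $f(X)$ has no atom. Its rank $u(x)=\mu\{f>f(x)\}$ is then uniformly distributed. Let $u_c$ be the rank of $f_c$. The Kendall and Spearman correlations are
$$\tau_c=1-4\,\mathbb P\big(f(X)>f(X'),\,f_c(X)<f_c(X')\big),\qquad \mathrm{Sp}_c=1-6\int(u-u_c)^2\,d\mu .$$

**Assumption 2 (fidelities).** For all $c\ge1$, the *discrepancy* of $f_c$ is at most $Ac^{-\alpha}$, where $A,\alpha>0$. The discrepancy is one of the following.

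| Case | Discrepancy | $\beta$ | $\gamma$ | $\omega$ |
|---|---|---|---|---|
| (a) $L^p$, $1\le p\le\infty$ | $\inf_g\Vert f-g\circ f_c\Vert_p$ | $1/(p\alpha)$ | $0$ | $1/\alpha$ |
| (b) Kendall | $1-\tau_c$ | $1/\alpha$ | $1/\alpha$ | $0$ |
| (c) Spearman | $1-\mathrm{Sp}_c$ | $1/\alpha$ | $2/\alpha$ | $0$ |

In (a), $g$ ranges over strictly increasing functions. In (b) and (c), $f$ and $f_c$ have no ties.

The last three columns define
$$\chi(a,b,t)=\min(a,b)^{-\beta}\max(a,b)^{-\gamma}\,t^{-\omega},\qquad q=\omega+\gamma D .$$
The function $\chi$ is non-increasing in each argument. Up to constants, it is the largest cost at which a set of volume $a$ can be ranked below a set of volume $b$ that is worse by $t$ (Lemmas 7 and 10). The constants are $\kappa_-=(A/12)^{1/\alpha}$ and $\kappa_+=(6A)^{1/\alpha}$.

A *parameter* $\theta$ consists of $(\nu,\rho,d,C,A,\alpha)$ and a choice of discrepancy. Its *local class* contains the instances satisfying (L) and Assumption 2. Its *global class* uses (G) instead. Primed symbols refer to a second parameter $\theta'$.

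**Definition.** Let $\Theta$ be any set of parameters. A policy *attains* $r:\Theta\to[0,\infty)$ if, whenever $\theta\in\Theta$ and $0<e<r(\theta)$,
$$\mathbb P\big(\Delta(x_\Lambda)>\Lambda^{-e}\big)\to0\quad\text{as }\Lambda\to\infty,$$
uniformly over the class of $\theta$. The policy is not told $\theta$. It *uses $m$ fidelities* if, for each $\Lambda$, it evaluates only at $m$ costs fixed in advance.

## 4 Lower bound

Define
$$r^\star(\theta)=\frac1{q+\beta D+d(1-\gamma)_+},\qquad r_m^\star(\theta)=\frac1{q+\beta D+d/(1+\gamma+\dots+\gamma^{m-1})}.$$
Since $d\le D$, we always have $d\,r^\star<1$.

**Theorem 1 (Lower bounds).** *Suppose that a policy attains $r$ on the local classes, or on the global classes, of $\Theta$. Then for all $\theta,\theta'\in\Theta$ with $r(\theta)>0$,*
$$r(\theta)\le r^\star(\theta),\tag{1}$$
$$q\,r(\theta)+\beta\,s(\theta,\theta')\le1,\tag{2}$$
*where, reading a division by zero as $\infty$,*
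$$s(\theta,\theta')=\begin{cases}D'r(\theta')&\text{for local classes,}\\[2pt] \min\Big\{D'r(\theta'),\ \dfrac{D\,r(\theta)}{1-d'/D'}\Big\}&\text{for global classes.}\end{cases}$$
*If the policy uses $m$ fidelities, then $r(\theta)\le r^\star_m(\theta)$.*

*Moreover, for local classes, let $\theta$ be any parameter with $\beta D'r(\theta')>1$ for some $\theta'\in\Theta$. Then the worst-case probability of $\Delta(x_\Lambda)\ge\delta_2$ over the class of $\theta$ tends to $1$.*

By Markov's inequality, these constraints also apply to exponents of the expected regret.

**Ideas of the proof.** The proof is in Appendix A. For (1), we hide a narrow peak in a plateau, as in the lower bound of Fiegel et al. (2020). Under rank correlation, a wider plateau takes more evaluations to search. It also creates more discordant pairs, so the peak shows at a lower cost. The two effects balance at $\gamma=1$.

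For (2), one function serves as every affordable fidelity in two problems. Under $\theta'$ its peak is real, so the policy must output a point in a set of volume about $\Lambda^{-s(\theta,\theta')}$. Under $\theta$ the peak is false, and it is too small to affect the discrepancy.

**Link with the upper bounds.** Section 6 shows that (1) and (2) are also sufficient. When $p=\infty$ we have $\beta=0$, so (2) follows from (1). This is why adaptation is free under a uniform bias bound.

## 5 Algorithm

**Cell evaluations.** Let $L=\lceil\log_2\Lambda\rceil$ and $R=2L^2+1$. The *score* of a cell at cost $c$ is the median of $f_c$ at $R$ fresh uniform points of the cell. The routine $\mathrm{Keep}(S,w,c)$ scores all cells of $S$ at cost $c$ and returns the $w$ best, or all of them if $|S|\le w$.

> **Algorithm 1: `Sieve`**
>
> **Parameters:** budget $\Lambda$ and depth cap $H$, with $1\le H\le L^2$.
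>
> **Init:** $M\gets R^2L^2H$ and $B\gets\Lambda/(3KHM)$. If $B<1$, output any point.
>
> **Exploration.** For $k=0,\dots,\lfloor\log_2B\rfloor$, set $S\gets\{\mathcal X\}$, and for $\ell=1,\dots,H$:
> 1. Set $S\gets\mathrm{Keep}(\text{children of the cells of }S,\,2^k,\,B/2^k)$ and $T_k\gets S$.
> 2. For $i=k-1,\dots,0$, set $T_i\gets\mathrm{Keep}(T_{i+1},2^i,B/2^i)$.
> 3. From each of $T_k,\dots,T_0$, add $R$ independent uniformly drawn cells to a shortlist.
>
> **Cross-validation.** Draw $R$ uniform points in each shortlisted cell and evaluate them at cost $B$.
>
> **Output** the point with the highest value.

**`Sieve` explanations.** Step 1 descends the tree at a fixed fidelity. Step 2 promotes cells through higher fidelities, which is useful because keeping the optimal cell among the best $w$ needs less accuracy than ranking it first. Step 3 covers the case where the optimal cell is eliminated, since most survivors are then good. The cap $H$ limits how concentrated the output can be.

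**A filter for global classes.** Given a desired exponent function $r$, take $H=L^2$ and define, for $j\ge1$,
$$J(j)=\lceil\sqrt L\rceil+\Big\lceil\max\Big\{j,\ \sup_{\theta'\in\Theta}\min\Big\{D'r(\theta')\log_K\Lambda,\ \frac j{1-d'/D'}\Big\}\Big\}\Big\rceil\in\mathbb N\cup\{\infty\}.$$
Before cross-validation, score once at cost $B$ every ancestor of positive depth of a shortlisted cell, counting a cell as its own ancestor. Let $Z_j$ be the best of these scores at depth $j$. Discard a shortlisted cell if, for some $j$, it has an ancestor of depth $J(j)$ that scores below $Z_j$. If no cell remains, output any point.

## 6 Theoretical guarantees

All proofs are in Appendix B.

**Proposition 2 (Budget use).** *With or without the filter, `Sieve` spends at most $\Lambda$.*

**Theorem 3 (Regret of `Sieve`).** *Assume (L) and Assumption 2. Let $1\le h\le H$ and $b>0$ satisfy*
$$w\max\{1,\ \kappa_+\chi(v_h/4,\,wv_h/16,\,\delta_h)\}<B\quad\text{for all }w\in\{1,2,4,\dots\}\text{ with }w<4n_h,\tag{3}$$
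$$\kappa_+\chi(v_h/16,\,b,\,\delta_h)<B.\tag{4}$$
*Then, without the filter,*
$$\mathbb P\big(\Delta(x_\Lambda)\ge3\delta_h\big)\le4\Lambda e^{-R/16}+Mb/v_H .$$

**Theorem 4 (Attainable exponents).** *For local classes and for global classes, $r$ is attainable if and only if it satisfies (1) and (2). More precisely:*

1. *On local classes, for $s\in(0,\infty]$, `Sieve` with $H=\min\{\lceil s\log_K\Lambda\rceil,L^2\}$ attains*
$$r_s(\theta)=\min\Big\{r^\star(\theta),\ \frac sD,\ \frac{(1-\beta s)_+}q\Big\},$$
*where $0\cdot\infty=0$. Every attainable $r$ is dominated by some $r_s$. If $\beta\le q$, the expected regret is also at most $\Lambda^{-r_s(\theta)+o(1)}$.*
2. *On global classes, `Sieve` with the filter attains any $r$ satisfying (1) and (2).*
3. *For a known $\theta$, some policy using $m$ fidelities attains $r^\star_m(\theta)$.*

The condition $\beta\le q$ always holds in case (a). It holds in cases (b) and (c) when $\rho\ge1/K$.

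**Corollary 5 (Minimax exponents).** *For a known parameter, the optimal exponents under (L) and under (G) are as follows.*

| Discrepancy | Any number of fidelities | One fidelity |
|---|---|---|
| $L^p$ | $\dfrac{\alpha}{1+D/p+d\alpha}$ | the same |
| Kendall | $\dfrac{\alpha}{2D+d(\alpha-1)_+}$ | $\dfrac\alpha{2D+d\alpha}$ |
| Spearman | $\dfrac{\alpha}{3D+d(\alpha-2)_+}$ | $\dfrac\alpha{3D+d\alpha}$ |

The near-optimality dimension thus has no effect on the minimax exponent when $\alpha\le1$ for Kendall, or $\alpha\le2$ for Spearman.

**Corollary 6 (Price of adaptation).**

1. *On local classes, let $\beta>0$, and let $d=0$ or $\gamma\ge1$. A policy that attains $r^\star(\theta)$ attains no larger exponent on any class with the same $\rho$, however accurate its fidelities.*
2. *On global classes, $r^\star$ is attainable whenever $d=0$ throughout $\Theta$. It is not attainable if $\Theta$ contains two Kendall parameters with the same $\rho$, the same $d>0$, and $\alpha<\alpha'\le1$.*
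3. *Consider the policies that, like `Kometo`, attain $r^\star$ on all classes with $p=\infty$. In the local case, each has constant worst-case regret on every other class. In the global case, their best possible exponent is*
$$\min\Big\{r^\star(\theta),\ \frac{(1-\beta)_+}{q+\beta D}\Big\},$$
*and one policy attains it for all $\theta$ at once.*

For example, take Kendall's condition, (L), $d=0$ and a fixed $\rho$. A policy that is optimal for $\alpha'$ has exponent at most $(\alpha-\alpha'/2)_+/D$ when the truth is $\alpha<\alpha'$. Its worst-case regret does not even vanish if $\alpha<\alpha'/2$.

## 7 Discussion

**Access to the target.** Suppose that $f$ itself can be evaluated at a fixed finite cost, as in Sen et al. (2018), and use it for cross-validation. The set $V$ in the proof of Theorem 3 is then empty, so $H=L^2$ attains $r^\star$ for every parameter. Adaptation therefore survives average accuracy alone, and by Fiegel et al. (2020) it survives an inaccessible target alone. Constraint (2) comes from having both.

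**Remaining questions.** Our bounds match in the exponent, and we have not optimized logarithmic factors. When $\beta>q$, rare large errors may make the expected regret decay more slowly than the regret in probability. We do not determine the exponents of the expected regret in that case.

## A Proof of Theorem 1

Put $\Gamma(u)=\nu u^{1/D}$, so that $\Gamma(v_h)=\delta_h$. All functions built below are bounded and have finite level sets, hence no ties.

We say that $F$ is an *$(a,b,t)$-swap* of $f$ if $\mathcal X$ splits into $U,V,Y$, with $\mu(U)=a$ and $\mu(V)=b$, such that:

- $f$ and $F$ order the points inside each part in the same way;
- $f$ puts $U$ above $V$ above $Y$, whereas $F$ puts $V$ above $U$ above $Y$;
- $\Delta\le t$ on $U\cup V$.

**Lemma 7.** *An $(a,b,t)$-swap of $f$ satisfies the bound of Assumption 2 at every cost $c\le\kappa_-\chi(a,b,t)$. A function that orders all points as $f$ does has discrepancy $0$.*

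*Proof.* It suffices to bound the discrepancy of a swap by $12\chi(a,b,t)^{-\alpha}$. In case (b) it equals $4ab$. In case (c), ranks move by $b$ on $U$ and by $a$ on $V$, so it equals $6ab(a+b)$.

In case (a), replace $f$ on the smaller of $U$ and $V$ by a constant: $\max f$ if that set is $V$, and $\inf_Vf$ if it is $U$. The result is within $t\min(a,b)^{1/p}$ of $f$ in $L^p$, and it equals $g\circ F$ for a bounded non-decreasing $g$. Adding an arbitrarily small multiple of $\arctan$ makes $g$ strictly increasing. The same argument gives the last claim. ∎

**Needles.** Take integers $1\le k\le\min\{h,1+hd/D\}$ and $0\le i<K^k$. Let $\Pi=[0,v_{h-k})$ and $U_i=[iv_h,(i+1)v_h)\subset\Pi$. Define
$$u_i(x)=\begin{cases}x+v_h&\text{if }x<iv_h,\\ x-iv_h&\text{if }x\in U_i,\\ x&\text{otherwise.}\end{cases}$$
Let $G$ rise affinely from $\delta_h$ to $\delta_{h-1}$ on $[v_h,v_{h-k})$, and equal $\Gamma$ elsewhere. It is strictly increasing. The *needle* $(h,k,i)$ is $f^i=-G\circ u_i$. Its maximizer is $iv_h$. Its gap is at least $\delta_h$ outside $U_i$ and at most $\delta_{h-1}$ on $\Pi$.

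**Lemma 8.** *The needles and the function $-\Gamma$ satisfy (L). They satisfy (G) if $\rho\ge1/K$.*

*Proof.* If $j\ge h$ or $0\le j\le h-k$, then $P_j^\star=\{u_i<v_j\}=\{\Delta<\delta_j\}$. If $h-k<j<h$, both $P^\star_j$ and $\{\Delta<\delta_j\}$ lie in $\Pi$, where $\Delta\le\delta_j$. This gives the first part of (L).

A cell of depth $\ell$ with $\inf\Delta\le3\delta_\ell$ meets $\{\Delta<\delta_j\}$, where $j=\ell-h_1$. Unless $h-k<j<h$, there are at most $K^{h_1}$ such cells (trivially so if $j<0$). In the remaining case they lie in $\Pi$, so their number is at most
$$K^{\ell-h+k}=K^{h_1}K^{(k-1)-(h-1-j)}\le K^{h_1}K^{(j+1)d/D}\le n_\ell .$$

For (G), the bound on the variation is already proved for cells containing $x^\star$, and for cells of depth $\ell<h$ inside $\Pi$. The map $u_i$ translates any other cell of depth $\ell$ into one of the three intervals on which $G$ was defined. Where $G=\Gamma$, concavity ($D\ge1$) bounds the variation by $\Gamma(v_\ell)=\delta_\ell$. On the affine part we have $\ell\ge h$, and the slope is at most
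$$\frac{\delta_{h-1}-\delta_h}{(K-1)v_h}\le\frac{\delta_h}{v_h}.$$
The variation there is at most $\delta_hK^{h-\ell}\le\delta_\ell$.

The same checks apply to $-\Gamma$, with $u_i(x)=x$ and no affine part. ∎

**Lemma 9 (Twin peaks).** *Let $h'\ge h\ge2$ and $V=[0,v_{h'})$. There are $f$ and $f'$, satisfying (L) for $\theta$ and $\theta'$ respectively, such that:*

- *the gap of $f$ is at least $\delta_h$ on $V$;*
- *the gap of $f'$ is at least $\delta'_{h'}$ outside $V$;*
- *$f'$ is an $(a,v_{h'},\delta_{h-1})$-swap of $f$, with $v_h\le a\le2Kv_h$.*

*Proof.* Let $\varphi(x)=x\bmod(1/K)$, $U=\{\varphi<2v_h\}\setminus V$ and $Y=\{\varphi\ge2v_h\}$. Define
$$-f=\begin{cases}\Gamma(\varphi/2)&\text{on }U,\\ \Gamma(v_h+x)&\text{on }V,\\ \Gamma(\varphi)&\text{on }Y,\end{cases}\qquad -f'=\begin{cases}\Gamma'(x)&\text{on }V,\\ \Gamma'(\max\{\varphi,\ v_{h'}+\varphi/2\})&\text{elsewhere,}\end{cases}$$
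where $\Gamma'$ is the function $\Gamma$ of $\theta'$. The three listed properties can be read off these formulas, with $a=2Kv_h-v_{h'}$.

For $f$, take $x^\star=1/K$. For $\ell\ge1$, the cell $P_\ell^\star$ avoids $V$, so the gap on it is at most $\Gamma(\varphi)\le\delta_\ell$. The gap is at most $\nu$ everywhere.

For $f'$, take $x^\star=0$. If $\ell\ge h'$, then $P^\star_\ell\subset V$. If $\ell<h'$, then $v_{h'}+\varphi/2\le v_\ell$ on $P^\star_\ell$. In both cases the gap on $P^\star_\ell$ is at most $\delta'_\ell$.

Finally, each gap is at least $\Gamma(\varphi/2)$ for its own parameter. A cell of depth $\ell$ with $\inf\Delta\le3\delta_\ell$ therefore meets $\{\varphi<v_{\ell-h_1-1}\}$. There are at most $K^{h_1+2}\le C$ such cells. ∎

**Proof of Theorem 1.** Fix $0<e<r(\theta)$, and let $h$ be the largest depth with $\delta_h>\Lambda^{-e}$. Then $\delta_h\asymp\Lambda^{-e}$ and $v_h\asymp\Lambda^{-De}$. Put $\lambda=1-(q+\beta D)e$. In each step below, we conclude by letting $e\uparrow r(\theta)$.

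*Proof of (1).* Fix $y\in[0,de]$ and let $k=\max\{1,\lfloor hy/(De)\rfloor\}$. This is an allowed value for a needle, and $K^k\asymp\Lambda^y$. Put
$$c_0=\kappa_-\chi(v_h,v_{h-k},\delta_{h-1})\asymp\Lambda^{1-\lambda-\gamma y}.$$
Instance $i$ has target $f^i$. Its fidelities are $f_c(x)=-x$ for $c\le c_0$, and $f_c(x)=-x+\mathbf 1_{U_i}(x)$ for $c>c_0$. The second function orders the points as $f^i$ does. So does the first if $i=0$, and otherwise it is a $(v_h,iv_h,\delta_{h-1})$-swap of $f^i$. By Lemmas 7 and 8, all these instances belong to the class.

Let $\mathbb P_i$ be the law of the run on instance $i$, and $\mathbb Q$ its law when every fidelity is $-x$. With the same random seed, the two runs agree until a point of $U_i$ is evaluated at a cost above $c_0$. Hence
$$\mathbb P_i(x_\Lambda\in U_i)\le\mathbb Q(\text{some point of }U_i\text{ is evaluated at a cost above }c_0)+\mathbb Q(x_\Lambda\in U_i).$$
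For large $\Lambda$, the left side is at least $3/4$ for every $i$. Summing over $i$, the expected number of evaluations of cost above $c_0$ under $\mathbb Q$ is at least $\frac34K^k-1\ge K^k/4$.

Thus $K^kc_0\le4\Lambda$, which gives $(1-\gamma)y\le\lambda$. Taking $y=0$ and $y=de$ gives $e\le r^\star$.

*The case of $m$ fidelities.* By the same count, one of the costs $c_1,\dots,c_m\in[1,\Lambda]$ of the policy lies in $(c_0,4\Lambda/K^k]$. Pass to a sequence of budgets along which each $\log c_j/\log\Lambda$ has a limit $z_j$. Then $[0,de]$ is covered by the closed intervals
$$I_j=\{y\in[0,de]:\ 1-\lambda-\gamma y\le z_j\le1-y\}.$$
Each non-empty one satisfies $\max I_j\le\lambda+\gamma\min I_j$. Going through a minimal subcover from left to right gives $de\le\lambda(1+\gamma+\dots+\gamma^{m-1})$, that is, $e\le r^\star_m$.

*Proof of (2).* If $D'r(\theta')\le Dr(\theta)$, then (2) follows from (1). Otherwise, take $e'<r(\theta')$ with $D'e'>De$, and let $h'$ be the largest depth with $\delta'_{h'}>\Lambda^{-e'}$. For large $\Lambda$ we have $h'\ge h\ge2$.

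For local classes, take $f,f',V$ from Lemma 9 and put $h''=h'$.

For global classes, put $h''=\min\{h',\lfloor h/(1-d'/D')\rfloor\}$ and $k=h''-h+1$, so that $k-1\le h''d'/D'$. Let $f'$ be the needle $(h'',k,K^{k-1})$ for $\theta'$, whose peak cell is $V=[v_h,v_h+v_{h''})$. Let $f=-\Gamma$. Then $f'$ is a $(v_h,v_{h''},\delta_{h-1})$-swap of $f$, and the gap of $f$ is at least $\delta_h$ on $V$.

In both cases, the instance whose target and fidelities all equal $f'$ is in the class of $\theta'$. Its gap exceeds $\Lambda^{-e'}$ outside $V$, so the policy outputs a point of $V$ with probability tending to $1$.

Let $a\asymp v_h$ be the first parameter of the swap, and suppose that
$$\Lambda\le\kappa_-\chi(a,v_{h''},\delta_{h-1}).\tag{5}$$
By Lemma 7, the target $f$, with $f_c=f'$ for $c\le\Lambda$ and $f_c=f$ for $c>\Lambda$, is in the class of $\theta$. The policy cannot distinguish this instance from the previous one. Its regret is then at least $\delta_h>\Lambda^{-e}$ with probability tending to $1$. So (5) fails for all large $\Lambda$.

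The right side of (5) has order $\Lambda^{qe}v_{h''}^{-\beta}$. Comparing exponents and letting $e'\uparrow r(\theta')$ gives (2).

*Constant regret.* Choose $e'<r(\theta')$ with $\beta D'e'>1$, and apply Lemma 9 with $h=2$. Now (5) holds for all large $\Lambda$, so the regret is at least $\delta_2$ with probability tending to $1$. ∎

## B Upper bounds

**Proof of Proposition 2.** There are at most $L^2H$ calls to Keep, and each costs at most $KRB$. The shortlist has at most $RL^2H$ cells. Cross-validation thus draws at most $M$ points and costs at most $MB$, and the filter costs at most $HMB$. The total is at most $(K+1+H)MB\le\Lambda$. ∎

An *$(a,b,t)$-inversion* at cost $c$, where $a,b,t>0$, is a pair of sets with $\mu(U)\ge a$ and $\mu(V)\ge b$ such that
$$f(x)\ge f(x')+t\quad\text{and}\quad f_c(x)\le f_c(x')\qquad\text{for all }x\in U,\ x'\in V.$$

**Lemma 10.** *There is no $(a,b,t)$-inversion at a cost $c>\kappa_+\chi(a,b,t)$.*

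*Proof.* It suffices to show that an inversion forces a discrepancy of at least $\chi(a,b,t)^{-\alpha}/6$.

(a) For any increasing $g$, the values of $f-g\circ f_c$ on $U$ exceed its values on $V$ by at least $t$. Its absolute value is therefore at least $t/2$ on all of $U$ or on all of $V$. Its norm is at least $\frac t2\min(a,b)^{1/p}$.

(b) Almost every pair in $U\times V$ is discordant, so $1-\tau_c\ge4ab$.

(c) Suppose $b\ge a$, the other case being symmetric. Let $z=\sup_Uu\le\inf_Vu$. Since $u$ is uniformly distributed, $V'=V\cap\{u\ge z+b/2\}$ has measure at least $b/2$. The values of $u_c-u$ on $U$ exceed its values on $V'$ by at least $b/2$. Hence $|u_c-u|\ge b/4$ on all of $U$ or on all of $V'$, and $1-\mathrm{Sp}_c\ge6(a/2)(b/4)^2\ge ab^2/6$. ∎

A score $z$ of a cell $Q$ at cost $c$ is *central* if each of $\{f_c\le z\}$ and $\{f_c\ge z\}$ covers at least a quarter of $Q$. The non-central values form two half-lines, and a sample falls in each with probability at most $1/4$. The median falls in one of them only if half the samples do. By Hoeffding's inequality, a score is non-central with conditional probability at most $2e^{-R/8}$.

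At most $\Lambda$ scores are computed. So all scores are central except with probability $2\Lambda e^{-R/8}$, and we work on this event.

**Lemma 11.** *Let $P$ be a cell on which $\Delta\le\delta$, with score $z$ at a cost $c>\kappa_+\chi(\mu(P)/4,b,\delta)$. Then $V=\{\Delta\ge2\delta,\ f_c\ge z\}$ has measure less than $b$. Every cell that scores at least $z$ at cost $c$ has at least a quarter of its volume in $V\cup\{\Delta<2\delta\}$.*

*Proof.* If $\mu(V)\ge b$, then $P\cap\{f_c\le z\}$ and $V$ form an inversion forbidden by Lemma 10. The second claim follows from centrality. ∎

A cell of depth $\ell$ is *good* if $\Delta<2\delta_\ell$ on at least an eighth of its volume. By (L), the cell $P^\star_\ell$ is good, and there are at most $n_\ell$ good cells of depth $\ell$.

A pair $(w,c)$ is *safe at depth $\ell$* if $c>\kappa_+\chi(v_\ell/4,wv_\ell/16,\delta_\ell)$. It is then safe at all smaller depths.

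**Lemma 12.** *Let $S$ be a set of cells of depth $\ell$ containing $P^\star_\ell$, and let $(w,c)$ be safe at depth $\ell$. Then $\mathrm{Keep}(S,w,c)$ contains $P^\star_\ell$ or more than $w/2$ good cells. If $w\ge2n_\ell$, it contains $P^\star_\ell$.*

*Proof.* If $P^\star_\ell$ is dropped, then $w$ cells are kept, and each scores at least as high as $P^\star_\ell$. Apply Lemma 11 with $P=P_\ell^\star$, $\delta=\delta_\ell$ and $b=wv_\ell/16$. A kept cell that is not good has volume at least $v_\ell/8$ in $V$, so there are fewer than $w/2$ such cells. If $w\ge2n_\ell$, there cannot be more than $w/2$ good cells. ∎

**Proof of Theorem 3.**

*The shortlist contains a good cell.* Choose $k$ with $2n_h\le2^k<4n_h$. By (3), the algorithm uses this value of $k$, and $(2^i,B/2^i)$ is safe at depth $h$ for every $i\le k$. By Lemma 12 and induction, step 1 keeps $P^\star_\ell$ for all $\ell\le h$.

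Consider step 2 at depth $h$. Either $T_0=\{P^\star_h\}$, or the first set that loses $P^\star_h$ has a majority of good cells. Except with probability $2^{-R}$, step 3 therefore shortlists a good cell $Q$ of depth $h$.

*Cross-validation.* Condition on everything that precedes it. Let $Q^\circ=Q\cap\{\Delta<2\delta_h\}$, and let $z$ be a median of $f_B$ on $Q^\circ$. Both $Q^\circ\cap\{f_B\le z\}$ and $Q^\circ\cap\{f_B\ge z\}$ have measure at least $v_h/16$. By (4) and Lemma 10 applied to the first of these sets,
$$V=\{\Delta\ge3\delta_h,\ f_B\ge z\}\quad\text{satisfies}\quad\mu(V)<b.$$

Except with probability $(15/16)^R$, one of the points drawn in $Q$ has $f_B\ge z$, and then so does the output. Each of the at most $M$ points is uniform on a cell of volume at least $v_H$. Except with probability $Mb/v_H$, none of them lies in $V$.

Outside these events, $\Delta(x_\Lambda)<3\delta_h$. We conclude with $2\Lambda e^{-R/8}+2^{-R}+(15/16)^R\le4\Lambda e^{-R/16}$. ∎

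**Proof of Theorem 4.** Necessity is Theorem 1. For sufficiency, fix $\theta$ and a number $e>0$ below the claimed exponent. Let $h$ be the largest depth with $\delta_h>\Lambda^{-e}$. Since $e$ is arbitrary, it suffices to show that the regret is $O(\delta_h)$ with probability tending to $1$.

We have $B=\Lambda^{1-o(1)}$ and $M=\Lambda^{o(1)}$. For $1\le w<4n_h=O(\Lambda^{de})$,
$$w\,\chi(v_h/4,wv_h/16,\delta_h)=O\big(w^{1-\gamma}\Lambda^{(q+\beta D)e}\big)=O\big(\Lambda^{e/r^\star}\big).$$
Since $e<r^\star$ and $de<1$, condition (3) holds for large $\Lambda$.

*Part 1.* Since $De<s$, we have $h\le H$ for large $\Lambda$. Take $b=v_H\Lambda^{-\eta}$ with $\eta>0$. The left side of (4) is $O(\Lambda^{qe+\beta(s+\eta)})$. Since $qe+\beta s<1$, condition (4) holds if $\eta$ is small, and Theorem 3 shows that $r_s$ is attained. If a non-zero $r$ satisfies (1) and (2), then $r\le r_s$ for $s=\sup_{\theta'}D'r(\theta')$.

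Now suppose $\beta\le q$. For $1\le\ell\le h$, replace $(h,b)$ by $(\ell,b\delta_h/\delta_\ell)$. This preserves (3) and multiplies the left side of (4) by $(\delta_h/\delta_\ell)^{q-\beta}\le1$. Theorem 3 then gives
$$\mathbb E\,\Delta(x_\Lambda)\le3\delta_h+\sum_{\ell=1}^h3\delta_{\ell-1}\Big(4\Lambda\exp(-R/16)+M\Lambda^{-\eta}\frac{\delta_h}{\delta_\ell}\Big)=O(\delta_h).$$

*Part 2.* Let $\bar s=\sup_{\theta'}s(\theta,\theta')$, which is at least $s(\theta,\theta)=Dr(\theta)$. For large $\Lambda$ we have $h\le Dr(\theta)\log_K\Lambda$, so $J(h)\le(\bar s+o(1))\log_K\Lambda$.

Put $\bar H=\min\{J(h),H\}\ge h$ and $b=v_{\bar H}\Lambda^{-\eta}$. By (2), $qe+\beta\bar s<1$, where $\beta=0$ if $\bar s=\infty$. So (4) holds for small $\eta$.

As in Theorem 3, the shortlist contains a good cell $Q$ of depth $h$ with probability tending to $1$. By (G), its ancestor of depth $\ell\le h$ has $\Delta\le3\delta_\ell$ throughout.

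We first show that *$Q$ survives the filter*. Let $j$ be such that $\ell=J(j)\le h$. Consider the term $\theta'=\theta$ in the definition of $J$. Since $\ell\le Dr(\theta)\log_K\Lambda$, its minimum is attained by the second entry. Hence $d<D$ and
$$\ell(1-d/D)\ge j+(1-d/D)\sqrt L .$$
Applying (L) at depth $\ell-h_1$ gives, uniformly in $j$,
$$\mu\{\Delta<6\delta_\ell\}\le CK^{-(\ell-h_1)(1-d/D)}=o(v_j).$$
By (3), the pair $(1,B)$ is safe at depth $\ell$. We may thus apply Lemma 11 to the ancestor $P$ of $Q$ at depth $\ell$, with $\delta=3\delta_\ell$ and with $v_\ell/16$ in place of $b$. Any cell that scores at least as high as $P$ has a quarter of its volume in a set of measure at most $v_\ell/16+o(v_j)<v_j/4$. No cell of depth $j$ can do so. Hence $P$ scores above $Z_j$, and $Q$ survives.

Next, *every surviving cell of depth at least $J(h)$ has $\Delta\le7\delta_h$ throughout*. Its ancestor $P'$ of depth $J(h)$ scores at least $Z_h$, hence at least as high as $Q$. By (4), Lemma 11 applies to $Q$ with $\delta=3\delta_h$ and our $b$. Since $b\le\mu(P')/4$, the cell $P'$ meets $\{\Delta<6\delta_h\}$. The claim follows from (G) and $J(h)\ge h$.

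Finally, repeat the cross-validation argument of Theorem 3. The survivors of depth less than $J(h)$ have volume at least $v_{\bar H}$, so their points all avoid $V$ except with probability $M\Lambda^{-\eta}$. The points of the other survivors have gap at most $7\delta_h$. The regret is therefore at most $7\delta_h$ with probability tending to $1$.

*Part 3.* Put $\lambda=1-(q+\beta D)r^\star_m\ge0$, $y_m=0$ and $y_{j-1}=\lambda+\gamma y_j$. The $y_j$ are non-increasing in $j$, and $y_0=dr_m^\star<1$. Set $w_0=\lceil L\Lambda^{y_0}\rceil$ and, for $1\le j\le m$,
$$w_j=\lceil\Lambda^{y_j}\rceil,\qquad c_j=B/w_{j-1}=\Lambda^{(q+\beta D)r^\star_m-\gamma y_j-o(1)}.$$
Take $H=\lceil Dr^\star_m\log_K\Lambda\rceil$ and modify `Sieve` as follows:

- make a single descent, with width $w_0$ at cost $c_1$;
- in step 2, apply Keep successively with $(w_1,c_1),\dots,(w_m,c_m)$;
- cross-validate at cost $c_m$.

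For large $\Lambda$, all costs are at least $1$ and the count of Proposition 2 still applies.

The safety threshold at depth $h$ for width $w_j$ is $O(\Lambda^{(q+\beta D)e-\gamma y_j})$. As $e<r^\star_m$, each $(w_j,c_j)$ is safe, and so is $(w_0,c_1)$ because $w_0\ge w_1$. We also have $w_0\ge2n_h$ and $w_m=1$. With $b=v_H\Lambda^{-\eta}$ and $\eta$ small, (4) holds with $c_m$ in place of $B$. The proof of Theorem 3 now applies unchanged. ∎

**Proof of Corollary 5.** For $\Theta=\{\theta\}$, condition (2) reads $(q+\beta D)r(\theta)\le1$, which follows from (1). The optimal exponents are thus $r^\star$ and $r_1^\star$. It remains to substitute the values of $(\beta,\gamma,\omega)$. ∎

**Proof of Corollary 6.**

1. Here $(q+\beta D)r^\star=1$, so (2) forces $D'r(\theta')\le Dr^\star(\theta)$.

2. If $d'=0$, then $s(\theta,\theta')\le Dr(\theta)$, and (2) follows from (1). For the two Kendall parameters, $(q+\beta D)r^\star(\theta)=1$, while $r=r^\star$ gives $s(\theta,\theta')>Dr^\star(\theta)$. So (2) fails.

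3. For $p'=\infty$ and $d'=0$, the quantity $D'r^\star(\theta')=D'\alpha'$ is unbounded. The local statement then follows from the last claim of Theorem 1.

   For global classes, write $x=d'/D'$ and $\sigma=Dr(\theta)>0$. Whenever $r\le r^\star$, the bound $d'r^\star(\theta')<1$ gives
$$s(\theta,\theta')\le\min\Big\{\frac1x,\ \frac\sigma{1-x}\Big\}\le1+\sigma .$$
   If $r=r^\star$ on the classes with $p'=\infty$, the value $1+\sigma$ is approached by taking $p'=\infty$, $x=1/(1+\sigma)$ and $\alpha'\to\infty$. Condition (2) for all $\theta'$ is therefore equivalent to $(q+\beta D)r(\theta)+\beta\le1$. Theorem 4 gives the result. ∎
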